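\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathtt{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}

\title{Sample Complexity Bounds for Influence Maximization\\ that are Independent of the Seed Set Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In influence maximization (IM) one selects $s$ seeds among $n$ nodes so as to maximize the expected utility of the set that a stochastic diffusion reaches in $\tau$ steps. Sadeh, Cohen, and Kaplan showed that $O(s\tau\epsilon^{-2}\log\frac n\delta)$ i.i.d.\ simulations determine a $(1-\epsilon)$-approximate maximizer with probability $1-\delta$. We remove the factor $s$, with no loss in the other parameters: $O(\tau\epsilon^{-2}\log\frac n\delta)$ simulations suffice for Independent Cascade, Linear Threshold, and submodular threshold models with any submodular utility. The bound is a case of a theorem in which $\tau$ is replaced by the sensitivity $\kappa$ of the influence to random node failures. We prove a matching lower bound of $\Omega(\kappa\epsilon^{-2}\log n)$ for that theorem. Our method allows the empirical maximizer to overfit and then repairs it. It measures how much information the seed set holds about the samples of each node, and seeds the node with proportional probability. The repair step applies to every independent diffusion model, submodular or not.
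\end{abstract}

\section{Introduction}

A diffusion in a network starts from a set of active {\em seed} nodes and spreads in steps, as inactive nodes react to those already active. {\em Influence maximization} (IM), in the formulation of Kempe, Kleinberg, and Tardos~\cite{KKT}, asks for the $s$ seeds with the largest expected spread.

We use the {\em stochastic diffusion models} (SDMs) of Sadeh, Cohen, and Kaplan~\cite{SCK}. Each node $v$ of $V=\{1,\dots,n\}$ has a random monotone {\em activation function} $\phi_v:2^{V\setminus\{v\}}\to\{0,1\}$ with $\phi_v(\emptyset)=0$. The diffusion from $S$ is
\[
R^0=S,\qquad R^{t+1}=R^t\cup\{v\notin R^t : \phi_v(R^t)=1\}.
\]
Given a step limit $\tau\ge1$ and a known monotone {\em utility} $H:2^V\to\mathbb R_{\ge0}$ with $H(\emptyset)=0$, the {\em influence} of $S$ is $\I(S)=\I^\tau(S):=\E[H(R^\tau)]$. We write $\OPT:=\max_{|S|\le s}\I(S)$. The model is {\em independent} if $\phi_1,\dots,\phi_n$ are independent.

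The standard models are of this kind. In the {\em Independent Cascade} (IC) model, edges are live independently and $\phi_v(A)=1$ when a live edge leads from $A$ to $v$. In an {\em independent generalized threshold} (IGT) model, $\phi_v(A)=\one[\theta_v\le f_v(A)]$, where $f_v$ is monotone and submodular and the thresholds $\theta_v$ are independent and uniform in $[0,1]$. The {\em Linear Threshold} (LT) model has additive $f_v$.

A {\em simulation} is one draw of $(\phi_1,\dots,\phi_n)$. The {\em sample complexity} of IM is the number of i.i.d.\ simulations from which one can find a set $T$ of $s$ nodes with $\Pr[\I(T)\ge(1-\epsilon)\OPT]\ge1-\delta$. Computation is not restricted, since this ratio is NP-hard to achieve even for a known deterministic model~\cite{Feige}. The main theorem of~\cite{SCK} is the bound
\begin{equation}\label{old:eq}
O\left(s\,\tau\,\epsilon^{-2}\log\frac n\delta\right)
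\end{equation}
for strongly submodular independent SDMs, whose examples are the IC and IGT models. The factor $s$ pays for a union bound over all seed sets. It is unavoidable for that argument: two seed sets can have unrelated estimation errors, and a single node can carry a constant fraction of $\OPT$. We ask whether the maximization problem itself requires it.

\subsection*{Contributions and overview}

Our main result is that
\begin{equation}\label{new:eq}
O\left(\tau\,\epsilon^{-2}\log\frac n\delta\right)
\end{equation}
simulations suffice, for every $s$, whenever the model is independent and both the utility and the activation probabilities $A\mapsto\Pr[\phi_v(A)=1]$ are submodular (Corollary~\ref{main:coro}). This includes IC, LT, triggering, and IGT models. The ratio is still $1-\epsilon$ and the output has exactly $s$ seeds. Moreover, $\tau$ can be replaced by a bound on the mean activation time, so the result also covers unrestricted diffusion.

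The parameter behind \eqref{new:eq} is {\em resilience}. A model is $\kappa$-resilient if disabling each non-seed node with probability $\eta$ costs at most $\kappa\eta\,\OPT$. We show that $O(\kappa\epsilon^{-2}\log\frac n\delta)$ simulations suffice for every $\kappa$-resilient independent SDM with submodular influence (Theorem~\ref{main:thm}). For constant $\delta$ this is tight in $\kappa$, $\epsilon$, and $n$ simultaneously, and \eqref{new:eq} is tight for IC models with bounded $\tau$ (Theorem~\ref{lower:thm}).

For the abstract class of strongly submodular SDMs we also get a bound that is free of $s$. It equals \eqref{new:eq} when activation probabilities are bounded away from $1$, and is exponential in $\tau$ when they are only assumed to be smaller than $1$. We do not treat the dependent models (mixtures and $b$-dependence) to which \eqref{old:eq} was extended in~\cite{SCK}.

The idea of the proof is as follows. A seed set has a description of $s\log n$ bits. It can therefore hold much information about the samples of only a few nodes. Once a node is a seed, its activation function is irrelevant, and so is any overfitting to its samples. We thus maximize an empirical influence function and then add the overfitted nodes to the seed set. The small amount of overfitting that remains at the other nodes is absorbed by slightly damping the empirical model. Two difficulties must be overcome: the overfitted nodes have to be found without knowing the model, and the added seeds themselves depend on the data.

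Section~\ref{related:sec} discusses earlier work and Section~\ref{prelim:sec} gives preliminaries. Section~\ref{res:sec} bounds the resilience of the standard models. We introduce our oracle in Section~\ref{oracle:sec} and the repair step in Section~\ref{repair:sec}. The main theorem is proved in Section~\ref{conf:sec} and the lower bounds are stated in Section~\ref{lower:sec}. Deferred proofs are in the appendix.

\section{Related work}\label{related:sec}

The bound \eqref{old:eq} is obtained in~\cite{SCK} from a variance bound and a median-of-averages oracle. We use neither. That paper also notes that, for independent live-edge models, reverse reachability searches~\cite{BBCL} can be assembled from $O(s\epsilon^{-2}\log\frac n\delta)$ simulations. This is smaller than \eqref{new:eq} when $s<\tau$, but it does not apply to general threshold models or utilities. Like that method, ours recombines activation functions from different simulations. It therefore needs the simulations themselves, and not only their reachability values.

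Spaeh, Haris, Ene, and Nguyen~\cite{SHEN} prove a tail bound for IC models. It shows that the plain average is accurate on all seed sets with $O(\frac{\max_v\I(v)}{\OPT}\,s\tau\epsilon^{-2}\log\frac n\delta)$ simulations, which in the worst case is \eqref{old:eq}. For general models they improve the number of simulations needed to reach the ratio $1-1/e-\epsilon$ efficiently, with a bound that remains polynomial in $s$. Seddighin~\cite{Sed} and Zhang~\cite{Zhang} remove the factor $s$ from the {\em running time} of $(1-1/e-\epsilon)$-approximation by reverse searches in a known IC model, and Zhang also treats triggering models. Zhang reserves $O(\epsilon s)$ seeds for random nodes at which searches stop. We also spend an $\epsilon$ fraction of the budget on auxiliary seeds, although we choose them in a different way.

Several of our tools are borrowed. Optimization over the product of empirical marginals was studied by Guo, Huang, Tang, and Zhang~\cite{GHTZ}. Shading an empirical distribution downwards is used in auction design by Guo, Huang, and Zhang~\cite{GHZ}. Measuring overfitting by the information that an output reveals about a random split of the sample is due to Steinke and Zakynthinou~\cite{SZ}. They use this quantity to analyze an algorithm, whereas our algorithm computes it node by node and acts on it. Our resilience proof adapts the antisense coupling of Mossel and Roch~\cite{MR}. Our lower bound hides a set in an almost symmetric submodular function, in the spirit of Mirrokni, Schapira, and Vondr\'ak~\cite{MSV}.

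\section{Preliminaries}\label{prelim:sec}

All models are independent, $n\ge2$, and $1\le s\le n$. We write $S+v$ for $S\cup\{v\}$, $P_v$ for the law of $\phi_v$, and $f_v(A):=\Pr[\phi_v(A)=1]$ for the {\em activation probabilities}.

\paragraph{Submodular models}
A model is {\em locally submodular} if $H$ and all the $f_v$ are submodular. IGT models with submodular utility are locally submodular. So are IC and all other independent live-edge (triggering) models, where $f_v$ is a coverage function.

Following~\cite{SCK}, the {\em reduced model} with respect to $T\subseteq V$ has nodes $V\setminus T$, activation functions $\phi_v(\cdot\cup T)$ conditioned on $\phi_v(T)=0$, and utility $H(\cdot\cup T)-H(T)$. A model is {\em strongly submodular} if every reduced model has submodular influence at every step limit.

We say that $\I$ is {\em proportional} if for every nonempty $S$ and $k\le|S|$, a uniformly random $k$-subset $S'$ of $S$ has $\E[\I(S')]\ge\frac{k}{|S|}\I(S)$. Every submodular influence function is proportional. A proportional $\I$ satisfies
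\begin{equation}\label{prop:eq}
\I(S)\le\max\{1,|S|/s\}\,\OPT,\qquad\text{and in particular}\qquad H(V)=\I(V)\le n\,\OPT .
\end{equation}

\paragraph{Damped models}
For a law $Q$ of an activation function and $r\in[0,1]$, the {\em damped} law $rQ$ draws from $Q$ with probability $r$ and otherwise returns the zero function. Let $\I_r$ be the influence under $rP_1,\dots,rP_n$. Damping does not affect seeds. For $\kappa\ge1$, a model is {\em $\kappa$-resilient} if
\[
\I_{1-\eta}(S)\ge\I(S)-\kappa\eta\,\OPT\qquad\text{for all }\eta\in[0,1]\text{ and }|S|\le s .
\]

\subsection{Changing the law of one node}

\begin{lemma}\label{node:lemma}
Fix a seed set $S$, a node $v$, and laws for all nodes other than $v$. Let $G$ be the influence of $S+v$, which does not depend on the law of $v$. There are coefficients $c_A\ge0$, $A\subseteq V\setminus\{v\}$, with $\sum_Ac_A\le G$ and the following property. For every law of $v$, with activation probabilities $q$, the influence of $S$ equals
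\[
G-\sum_A c_A\,(1-q(A)).
\]
\end{lemma}
\begin{proof}
If $v\in S$, take $c_A=0$. Otherwise fix the other activation functions. Let $B^0\subseteq B^1\subseteq\cdots$ be the diffusion in which $v$ is never activated, and put $B^{-1}=\emptyset$. Let $x_t$ be the final utility when $v$ is made active exactly at step $t$, where $t=\tau+1$ means never. By monotonicity, $x_0\ge\dots\ge x_{\tau+1}\ge0$. In the actual diffusion, $v$ is inactive after step $t$ if and only if $\phi_v(B^{t-1})=0$. The utility is therefore $x_0-\sum_{t=0}^\tau(x_t-x_{t+1})(1-\phi_v(B^{t-1}))$. Take expectations and use independence.
\end{proof}

Thus influence depends on the laws only through the activation probabilities, and it is monotone and affine in those of each node.

\subsection{Moments of damped frequencies}

Throughout we use a damping rate $\eta\in(0,1)$, an integer $K\ge1$, and
\[
r:=1-\eta,\qquad \ell:=\lceil K/\eta\rceil .
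\]
The next lemma is proved in Appendix~\ref{moment:app}. It is important that its right-hand sides are exactly $1$, because we apply it once for each of the $n$ nodes.

\begin{lemma}\label{moment:lemma}
Let $x$ be the average of $\ell$ i.i.d.\ Bernoulli variables with mean $p$, or of $\ell$ draws without replacement from a $0/1$ population with mean $p$. For every $c\in(0,1]$,
\[
\text{(a)}\ \ \E\left[\Big(\frac{1-cp}{1-crx}\Big)^{K}\right]\le1,\qquad
\text{(b)}\ \ \E\left[e^{K(rp-x)}\right]\le1,\qquad
\text{(c)}\ \ \E\left[\Big(\frac{1-cx}{1-crp}\Big)^{K}\right]\le1 .
\]
\end{lemma}

\section{Resilience Bounds}\label{res:sec}

The two theorems of this section are proved in Appendix~\ref{res:app}. Define the {\em mean activation time} of $S$ by
\[
\overline D(S):=\frac1{\I(S)}\sum_{t=1}^\tau t\,\big(\I^t(S)-\I^{t-1}(S)\big)\le\tau ,
\]
with $\overline D(S)=0$ if $\I(S)=0$. For additive utility and unrestricted diffusion this is the expected activation path length of~\cite{SCK}.

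\begin{theorem}\label{local:thm}
In a locally submodular model, $\I$ is proportional and $\I_{1-\eta}(S)\ge(1-\eta\overline D(S))\,\I(S)$ for all $S$ and $\eta\in[0,1]$. In particular, the model is $\tau$-resilient.
\end{theorem}

For strongly submodular models we assume $f_v<1$, which ensures that every reduced model is defined.

\begin{theorem}\label{strong:thm}
Consider a strongly submodular model with $f_v\le1-\gamma$ for all $v$, where $\gamma>0$. For $\eta\in(0,1)$ and $\rho=\max\{\gamma\eta,\eta^\tau\}$ we have $\I_{1-\rho}(S)\ge(1-\eta)^\tau\,\I(S)$ for all $S$.
\end{theorem}

\section{The Damped Product Oracle}\label{oracle:sec}

Suppose that we have $\ell$ {\em training samples} from each $P_v$, all independent. Let $\hat P_v$ be the uniform distribution on the samples of $v$. The {\em damped product oracle} $F_0$ is the influence function of the model with laws $r^3\hat P_1,\dots,r^3\hat P_n$. By Lemma~\ref{node:lemma}, $\E[F_0(S)]=\I_{r^3}(S)$.

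For the analysis we pass from the oracle to the true model one node at a time. Let $F_i$ be the influence function when nodes $v\le i$ have law $P_v$ and nodes $v>i$ have law $r^3\hat P_v$. Then $F_n=\I$. When a node $v$ is fixed, $a_A$ denotes the average of $\phi(A)$ over its training samples $\phi$.

The following lemma says that the oracle rarely overestimates $S$ by more than what a few additional seeds would truly gain.

\begin{lemma}\label{mgf:lemma}
For every independent SDM, set $S$, index $0\le i\le n$, and $\beta>0$,
\[
\E\big[e^{\beta F_i(S)}\big]\le\sum_{Z\subseteq\{i+1,\dots,n\}}e^{\beta\I(S\cup Z)-K|Z|}.
\]
\end{lemma}
\begin{proof}
Condition on the samples of the nodes after $v$, which determine $F_v$. By downward induction on $i$, it suffices to show that
\begin{equation}\label{mgfstep:eq}
\E\big[e^{\beta F_{v-1}(S)}\big]\le e^{\beta F_v(S)}+e^{\beta F_v(S+v)-K}.
\end{equation}
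Take $c_A$ from Lemma~\ref{node:lemma} and let $L:=F_v(S+v)-F_v(S)=\sum_Ac_A(1-f_v(A))$. We have $F_{v-1}(S)-F_v(S)\le\sum_Ac_A(ra_A-f_v(A))$. Terms with $f_v(A)=1$ are not positive, so we drop them. If $L=0$ we are done. Otherwise the sum is $Ly$, where $y$ is a convex combination, with fixed weights, of the variables
\[
y_A:=1-\frac{1-ra_A}{1-f_v(A)}\le\min\Big\{1,\ \ln\frac{1-f_v(A)}{1-ra_A}\Big\}.
\]
Hence $y\le1$, and $\E[e^{Ky}]\le1$ by convexity and Lemma~\ref{moment:lemma}(a). If $\beta L\le K$, Jensen's inequality gives $\E[e^{\beta Ly}]\le1$. If $\beta L>K$, then $\beta Ly\le\beta L-K+Ky$ and so $\E[e^{\beta Ly}]\le e^{\beta L-K}$. In both cases \eqref{mgfstep:eq} holds.
\end{proof}

\begin{lemma}\label{tails:lemma}
Suppose that $\I$ is proportional, $\OPT=1$, and $K\ge4\ln(n+1)$. Let $\U$ be the event that $F_i(S)\le7$ for all $0\le i\le n$ and all $|S|\le3s$. Then $\Pr[\U^c]\le e^{-K/2}$. Moreover, for every fixed $S$ with $|S|\le s$ and every $x>0$,
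\begin{align}
\Pr[F_0(S)\ge\I(S)+x]&\le e^{1-Kx/4},\label{up:eq}\\
\Pr[\,\U\text{ and }F_0(S)\le\I_{r^4}(S)-x]&\le e^{-Kx/7}.\label{low:eq}
\end{align}
\end{lemma}
\begin{proof}
Note that $\sum_{Z\subseteq V}e^{-K|Z|/2}=(1+e^{-K/2})^n\le e$. For $|S|\le3s$, \eqref{prop:eq} gives $\I(S\cup Z)\le3+|Z|/s$. Lemma~\ref{mgf:lemma} with $\beta=sK/2\ge1$ then yields $\Pr[F_i(S)>7]\le e^{1-4\beta}$. There are at most $(n+1)^{4s}\le e^{2\beta}$ pairs $(i,S)$, so $\Pr[\U^c]\le e^{-\beta}\le e^{-K/2}$.

For $|S|\le s$, \eqref{prop:eq} gives $\I(S\cup Z)\le\I(S)+2|Z|$. Lemma~\ref{mgf:lemma} with $\beta=K/4$ yields \eqref{up:eq}.

For \eqref{low:eq}, define $F'_i$ like $F_i$ but with the laws $r^4P_v$ in place of $P_v$. Then $F'_0=F_0$, $F'_n=\I_{r^4}$, and $F'_i\le F_i$. Reveal the samples in the order $v=n,\dots,1$. By Lemma~\ref{node:lemma},
\[
d_v:=F'_v(S)-F'_{v-1}(S)=r^3\sum_Ac'_A\,(rf_v(A)-a_A),\qquad\sum_Ac'_A\le F_v(S+v).
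\]
The $c'_A$ and $F_v(S+v)$ are known before $v$ is revealed. Put $d'_v:=d_v\one[F_v(S+v)\le7]$. By convexity and Lemma~\ref{moment:lemma}(b), $e^{Kd'_v/7}$ has conditional expectation at most $1$. Hence $\Pr[\sum_vd'_v\ge x]\le e^{-Kx/7}$. On $\U$, this sum equals $\I_{r^4}(S)-F_0(S)$.
\end{proof}

\section{Repairing the Oracle Maximizer}\label{repair:sec}

The input is a table $\D=(\phi_{v,j})$, $v\in V$, $j\in[2\ell]$, of $2\ell$ simulations. Its entries are mutually independent. Let $\mu$ be the uniform distribution on the $\ell$-subsets of $[2\ell]$, and let $\KL$ denote relative entropy in nats.

\paragraph{Procedure {\sc Repair}$(\D)$}
\begin{enumerate}
\item Draw $J_1,\dots,J_n\sim\mu$ independently. The entries $\phi_{v,j}$ with $j\in J_v$ are the training samples of $v$. The others are its {\em control samples}.
\item Let $T_0$ maximize $F_0$ over sets of size $s$, with ties broken by a fixed order.
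\item For $v=1,\dots,n$: let $\nu_v$ be the conditional law of $J_v$ given $\D$, $T_{v-1}$, and $J_{>v}:=(J_{v+1},\dots,J_n)$, and let
\[
z_v:=\min\{1,\ 2\,\KL(\nu_v\|\mu)/K\}.
\]
Draw a fresh uniform $\omega_v\in[0,1]$. Set $T_v=T_{v-1}+v$ if $\omega_v<z_v$, and $T_v=T_{v-1}$ otherwise.
\item Return $T_n$.
\end{enumerate}

Given $\D$, the only randomness is that of the procedure. Thus $\nu_v$ can be computed, without knowledge of the model, by enumerating the splits and the earlier decisions. We first show that few seeds are added.

\begin{lemma}\label{size:lemma}
If $K\ge4\ln(n+1)$, then $\E[\,|T_n|-s\mid\D]\le8s\ln(n+1)/K$ for every $\D$.
\end{lemma}
\begin{proof}
Fix $\D$. Let $\bar z_v:=\E[z_v]$ and $i_v:=\MI(T_v;J_{>v})$, where $\MI$ is mutual information. Then $i_0\le s\ln n$ and $i_n=0$. Since $J_v$ has law $\mu$ and is independent of $J_{>v}$, the chain rule gives
\[
i_{v-1}=\MI(T_{v-1};J_{>v})+\E[\KL(\nu_v\|\mu)]\ge\MI(T_{v-1};J_{>v})+K\bar z_v/2 .
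\]
The set $T_v$ is a function of $T_{v-1}$ and of one bit with mean $\bar z_v$. The entropy of this bit is at most its cross-entropy with a Bernoulli$(\frac1{n+1})$ variable, which is $\bar z_v\ln n+\ln(1+\frac1n)$. Therefore
\[
i_v\le\MI(T_{v-1};J_{>v})+\bar z_v\ln n+\tfrac1n\le i_{v-1}-K\bar z_v/4+\tfrac1n .
\]
Summing over $v$ gives $\sum_v\bar z_v\le4(s\ln n+1)/K\le8s\ln(n+1)/K$.
\end{proof}

We next show that the added seeds compensate for overfitting. Fix $v$ and apply Lemma~\ref{node:lemma} to the seed set $T_{v-1}$, with the laws $P_u$ for $u<v$ and $r^3\hat P_u$ for $u>v$. The resulting $G$ and $c_A$ are determined by $T_{v-1}$ and the training samples of the nodes after $v$. Let $b_A$ be the average of $\phi(A)$ over the control samples of $v$, and define
\[
\Delta_v:=\sum_Ac_A\,(1-r^3a_A)\left(\frac{1-f_v(A)}{1-rb_A}-1\right).
\]

\begin{lemma}\label{step:lemma}
$\E[F_{v-1}(T_{v-1})-F_v(T_v)-\Delta_v\mid\D,T_{v-1},J_{>v}]\le0$.
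\end{lemma}
\begin{proof}
Under the conditioning, $G$, $c_A$, $z_v$, and $m_A:=(a_A+b_A)/2$ are fixed, and $J_v\sim\nu_v$. We claim that for every $A$,
\begin{equation}\label{dom:eq}
1-z_v\le\E_{\nu_v}\left[\frac{1-r^3a_A}{1-rb_A}\right].
\end{equation}
This is clear if $z_v=1$. Otherwise let
\[
X_1=\frac{1-r^2m_A}{1-r^3a_A},\qquad X_2=\frac{1-rb_A}{1-r^2m_A}.
\]
When $J_v\sim\mu$, each of $a_A$ and $b_A$ is an average of $\ell$ draws without replacement from a population with mean $m_A$. By parts (a) and (c) of Lemma~\ref{moment:lemma}, $\E_\mu[X_i^K]\le1$ for $i=1,2$. The variational inequality $\E_\nu[g]\le\KL(\nu\|\mu)+\ln\E_\mu[e^g]$, with $g=K\ln X_i$, gives $\E_{\nu_v}[\ln X_i]\le z_v/2$. Since $1/(X_1X_2)\ge1-\ln X_1-\ln X_2$, we obtain \eqref{dom:eq}.

By Lemma~\ref{node:lemma}, $F_{v-1}(T_{v-1})=G-\sum_Ac_A(1-r^3a_A)$, and the conditional expectation of $F_v(T_v)$ is $G-(1-z_v)\sum_Ac_A(1-f_v(A))$. Subtract, and apply \eqref{dom:eq} to each term.
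\end{proof}

It remains to control $\Delta_v$. Here we use that the procedure does not read the control samples of $v$ before iteration $v$. Let $\F_v$ be the $\sigma$-field generated by all the $J_u$ and $\omega_u$, all training samples, and the control samples of the nodes $1,\dots,v$. Let
\[
M_v:=\sum_Ac_A(1-r^3a_A)=F_{v-1}(T_{v-1}+v)-F_{v-1}(T_{v-1}).
\]

\begin{lemma}\label{fresh:lemma}
$T_{v-1}$ and $M_v$ are $\F_{v-1}$-measurable, and $\Delta_v=M_v(Y_v-1)$ for an $\F_v$-measurable $Y_v\ge0$ with $\E[Y_v^K\mid\F_{v-1}]\le1$.
\end{lemma}
\begin{proof}
We show by induction that $T_v$ is a fixed function of the splits, the $\omega_u$, all entries of the nodes $u\le v$, and the entries $(\phi_{u,j})_{j\in J_u}$ of the nodes $u>v$. This holds for $T_0$. When $T_{v-1}=T$, the probability $\nu_v(J)$ is proportional to $\Pr[T_{v-1}=T\mid\D,J_v=J,J_{>v}]$. This is an average over $J_1,\dots,J_{v-1}$ and the $\omega_u$, with $J_{>v}$ held fixed. By the induction hypothesis it involves no control sample of a node after $v$. The same is then true of $z_v$ and $T_v$.

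Consequently $T_{v-1}$, $c_A$, and $a_A$ are $\F_{v-1}$-measurable. Given $\F_{v-1}$, the control samples of $v$ are i.i.d.\ with law $P_v$. Let $Y_v$ be the average of the ratios $(1-f_v(A))/(1-rb_A)$ with weights $c_A(1-r^3a_A)/M_v$, and let $Y_v=1$ if $M_v=0$. The moment bound follows from convexity and Lemma~\ref{moment:lemma}(a).
\end{proof}

We already obtain a guarantee that needs no submodularity of any kind.

\begin{theorem}\label{general:thm}
Let $\epsilon,\eta\in(0,1)$. For every independent SDM, monotone utility, step limit, and $s$, {\sc Repair} with $O(\eta^{-1}\epsilon^{-1}\log n)$ simulations returns a set $T_n$ with
\[
\E[|T_n|]\le(1+\epsilon)s\qquad\text{and}\qquad\E[\I(T_n)]\ge\max_{|S|\le s}\I_{(1-\eta)^3}(S).
\]
\end{theorem}
\begin{proof}
Take $K=\lceil8\epsilon^{-1}\ln(n+1)\rceil$. The size bound is Lemma~\ref{size:lemma}. By Lemma~\ref{fresh:lemma}, $\E[\Delta_v]\le0$. Summing Lemma~\ref{step:lemma} over $v$ gives $\E[\I(T_n)]\ge\E[F_0(T_0)]\ge\E[F_0(S)]=\I_{r^3}(S)$ for every $|S|\le s$.
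\end{proof}

\section{Confidence Amplification}\label{conf:sec}

Repeating {\sc Repair} on fresh data would multiply the number of simulations by $\log\frac1\delta$. We instead repeat it on the {\em same} table, and show that almost every table is good. We need the following martingale inequality.

\begin{lemma}\label{mart:lemma}
Let $Y_v$ be as in Lemma~\ref{fresh:lemma} and let $w_v\in[0,1]$ be $\F_{v-1}$-measurable. For every $x>0$,
$\Pr[\sum_vw_v(Y_v-1)\ge x]\le n(1+x)^{-K}$.
\end{lemma}
\begin{proof}
For $0\le i<n$, consider the process $Z_j=1+\sum_{i<v\le j}w_v(Y_v-1)$, $j\ge i$, stopped when it drops below $1$. Before it stops, $Z_j=Z_{j-1}(1-\theta+\theta Y_j)$ with $\theta=w_j/Z_{j-1}\in[0,1]$. By convexity, the $K$th power of the stopped process is a nonnegative supermartingale. So the stopped process ends at or above $1+x$ with probability at most $(1+x)^{-K}$. If the full sum is at least $x$, this happens for an index $i$ at which the partial sums are smallest. Take a union bound over $i$.
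\end{proof}

\begin{theorem}\label{main:thm}
Consider an independent SDM with proportional (for example, submodular) influence. Let $\epsilon,\delta\in(0,1)$, and suppose we are given $\rho\in(0,1)$ such that
\[
\I_{1-\rho}(S)\ge\I(S)-\tfrac{\epsilon}{27}\OPT\qquad\text{for all }|S|\le s .
\]
Then from $O(\rho^{-1}\epsilon^{-1}\log\frac n\delta)$ i.i.d.\ simulations we can return a set $T$ of $s$ nodes with
\[
\Pr[\I(T)\ge(1-\epsilon)\OPT]\ge1-\delta .
\]
In particular, $O(\kappa\epsilon^{-2}\log\frac n\delta)$ simulations suffice if the model is $\kappa$-resilient.
\end{theorem}
\begin{proof}
Let $\alpha=\epsilon/27$, $\eta=\rho/4$, and $K=\lceil C\alpha^{-1}\ln\frac n\delta\rceil$ for a sufficiently large absolute constant $C$. We draw one table $\D$ and run {\sc Repair}$(\D)$ independently $m=\lceil\log_2\frac3\delta\rceil$ times. From each output we keep a uniformly random $s$-subset as a {\em candidate}. We then build a damped product oracle from $\ell$ new simulations and return the candidate to which it gives the largest value. In total we use $3\ell=O(\rho^{-1}\epsilon^{-1}\log\frac n\delta)$ simulations.

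We may assume $\OPT>0$. The algorithm is invariant under scaling of $H$, so let $\OPT=1$. Let $S^*$ be an optimal set of size $s$. Since $r^4\ge1-\rho$,
\begin{equation}\label{tol:eq}
\I_{r^4}(S)\ge\I(S)-\alpha\qquad\text{for all }|S|\le s.
\end{equation}

\paragraph{One candidate.}
Consider one run, with candidate $T'\subseteq T_n$. By Lemma~\ref{size:lemma}, $\E[|T_n|-s\mid\D]\le\alpha s$, and hence $\Pr[|T_n|>2s\mid\D]\le\alpha$. By proportionality and \eqref{prop:eq}, passing from $T_n$ to $T'$ loses at most $(1-s/|T_n|)\I(T_n)\le(|T_n|-s)/s$ in expectation. Thus
\begin{equation}\label{trim:eq}
\E[\I(T')\mid\D]\ge\E[\I(T_n)\mid\D]-\alpha .
\end{equation}
Let $\chi_v:=\one[|T_{v-1}|\le2s]$, and let $N$ be the last $v$ with $\chi_v=1$. We multiply Lemma~\ref{step:lemma} by $\chi_v$, which is a function of $T_{v-1}$, and sum over $v$. Since $F_0(T_0)\ge F_0(S^*)$, we get
\begin{equation}\label{tel:eq}
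\E[F_N(T_N)\mid\D]\ge\E\Big[F_0(S^*)-\sum_v\chi_v\Delta_v\ \Big|\ \D\Big].
\end{equation}
If $|T_n|\le2s$ then $N=n$, and in all cases $|T_N|\le2s+1\le3s$. All influence values are at most $H(V)\le n$. With $\U$ as in Lemma~\ref{tails:lemma},
\begin{equation}\label{stop:eq}
F_N(T_N)\le\I(T_n)+7\cdot\one[|T_n|>2s]+n\one[\U^c].
\end{equation}
Define $W:=\sum_v\chi_v\one[M_v\le7]\Delta_v$ and the nonnegative variable
\[
\Xi:=(1-2\alpha-F_0(S^*))_++(W-\alpha)_++\sum_v\chi_v\one[M_v>7]M_vY_v+n\one[\U^c].
\]
Combining \eqref{trim:eq}, \eqref{tel:eq}, and \eqref{stop:eq} gives
\begin{equation}\label{cand:eq}
\E[\I(T')\mid\D]\ge1-11\alpha-\E[\Xi\mid\D].
\end{equation}

\paragraph{Most tables are good.}
We bound the expectations of the four terms of $\Xi$. By \eqref{tol:eq} and \eqref{low:eq}, the first is at most $e^{-K/2}+\int_\alpha^\infty e^{-Kx/7}dx$. By Lemma~\ref{mart:lemma} with $w_v=\chi_v\one[M_v\le7]M_v/7$, the second is at most $\int_\alpha^\infty n(1+x/7)^{-K}dx$. For the third, $\E[Y_v\mid\F_{v-1}]\le1$ and $M_v\le n$, and the event $\{\chi_v=1,\ M_v>7\}$ is contained in $\U^c$. So the third is at most $n^2e^{-K/2}$. The fourth is at most $ne^{-K/2}$. For large $C$,
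\[
\E[\Xi]\le(n^2+n+1)e^{-K/2}+\frac7Ke^{-K\alpha/7}+\frac{7n}{K-1}\Big(1+\frac\alpha7\Big)^{1-K}\le\frac{\alpha\delta}3 .
\]
By Markov's inequality and \eqref{cand:eq}, with probability at least $1-\delta/3$ the table satisfies $\E[\I(T')\mid\D]\ge1-12\alpha$. Since $\I(T')\le1$, for such a table each run has $\I(T')\ge1-24\alpha$ with probability at least $1/2$. Some candidate then has this property, except with probability $2^{-m}\le\delta/3$.

\paragraph{Selection.}
The new oracle is independent of the candidates. By Lemma~\ref{tails:lemma} and \eqref{tol:eq}, its value on a candidate $T'$ lies in $[\I(T')-2\alpha,\ \I(T')+\alpha]$, except with probability
\[
e^{1-K\alpha/4}+e^{-K\alpha/7}+e^{-K/2}\le\delta/(3m).
\]
Altogether, with probability at least $1-\delta$ the returned set has influence at least $1-27\alpha=1-\epsilon$. For a $\kappa$-resilient model, take $\rho=\epsilon/(27\kappa)$.
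\end{proof}

\begin{corollary}\label{main:coro}
For every $s$, the sample complexity of IM is
\begin{enumerate}
\item $O(\tau\epsilon^{-2}\log\frac n\delta)$ for locally submodular models, including IC, LT, triggering, and IGT models with submodular utility;
\item $O(D\epsilon^{-2}\log\frac n\delta)$ for the same models with any step limit, given $D\ge1$ such that $\overline D(S)\le D$ for all $|S|\le s$;
\item $O\big(\min\{\tau/(\gamma\epsilon),\ (27\tau/\epsilon)^\tau\}\,\epsilon^{-1}\log\frac n\delta\big)$ for strongly submodular models with $f_v\le1-\gamma<1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem~\ref{main:thm} with Theorem~\ref{local:thm}, or with Theorem~\ref{strong:thm} for $\eta=\epsilon/(27\tau)$.
\end{proof}

\section{Sample Complexity Lower Bounds}\label{lower:sec}

The following theorem is proved in Appendix~\ref{lower:app}. Its first part is a routine application of Fano's inequality.

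\begin{theorem}\label{lower:thm}
There is a constant $C$ such that the following holds for $n\ge Cs^3$, $\epsilon\le1/4000$, and $\tau=1$. Finding a $(1-\epsilon)$-approximate maximizer with probability at least $1/2$ requires
\begin{enumerate}
\item $\Omega(\epsilon^{-2}\log n)$ simulations for IC models with $H(A)=|A|$;
\item $\Omega(\kappa\epsilon^{-2}\log n)$ simulations for $\kappa$-resilient independent SDMs with submodular influence, for every integer $4\le\kappa\le s$.
\end{enumerate}
\end{theorem}

With $\kappa=s$, the second part shows that independence and submodular influence alone do not remove the factor $s$, even for a single step. Some assumption such as resilience is needed. These instances are not locally submodular, so they do not show that the factor $\tau$ in \eqref{new:eq} is necessary.

\section*{Conclusion}

In the standard independent diffusion models, the number of simulations that determine a near-optimal seed set does not grow with the number of seeds. Seeding a node cancels any overfitting to its samples, and an information bound limits the number of nodes that need this treatment. The resulting bound is tight in terms of resilience. We leave open the best dependence on $\tau$ in a bound free of $s$, both for threshold models and for general strongly submodular models, as well as the extension to mixtures.

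\appendix

\section{Moment bounds: Proof of Lemma~\ref{moment:lemma}}\label{moment:app}

By a theorem of Hoeffding~\cite[Theorem 4]{Hoeffding}, a continuous convex function of a sample sum has no larger expectation under sampling without replacement than under sampling with replacement. All three functions are convex in $x\in[0,1]$, so we may assume that $\ell x$ is binomial.

(a) First let $c=1$, and let $j=\ell(1-x)$ be the number of zeros. For $1\le i\le K$ we have $r\le1-K/\ell\le\ell/(\ell+i)$, and so $1-rx\ge(j+i)/(\ell+i)$. The expectation is therefore at most
\[
\sum_{j=0}^\ell\binom\ell j(1-p)^{j+K}p^{\ell-j}\prod_{i=1}^K\frac{\ell+i}{j+i}
=\sum_{j=0}^\ell\binom{\ell+K}{j+K}(1-p)^{j+K}p^{\ell-j}\le1 .
\]
For general $c$, keep each one in the sample independently with probability $c$. The new average $x'$ is that of $\ell$ Bernoulli$(cp)$ variables, and $\E[x'\mid x]=cx$. Apply the case $c=1$ to $x'$ and use Jensen's inequality.

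(b) and (c). Let $0\le t\le K/(1-rp)$. Since $1-rp\ge\max\{\eta,1-p\}$, we have $t\le\ell$ and $t(1-p)\le K\le\eta\ell$. Using $e^y\le1+y+y^2$ for $|y|\le1$ on each sample,
\[
\E\big[e^{t(rp-x)}\big]=e^{-t\eta p}\,\E\big[e^{t(p-x)}\big]\le\exp\big(-t\eta p+t^2p(1-p)/\ell\big)\le1 .
\]
Taking $t=K$ gives (b). For (c), use $y^K\le e^{K(y-1)}$ for $y\ge0$ and take $t=Kc/(1-crp)\le K/(1-rp)$. \qed

\section{Resilience bounds: Proofs of Theorems~\ref{local:thm} and~\ref{strong:thm}}\label{res:app}

By Lemma~\ref{node:lemma} we may assume that $\phi_v(A)=\one[\theta_v\le f_v(A)]$, with independent uniform thresholds. We use the following standard consequence of diminishing returns. Let $g$ be submodular with $g(\emptyset)\ge0$, let $u_1,u_2,\dots$ be distinct, and let $A_i=\{u_1,\dots,u_i\}$. For every subset $B$ of these elements,
\begin{equation}\label{inc:eq}
g(B)\ge g(\emptyset)+\sum_{i:\,u_i\in B}\big(g(A_i)-g(A_{i-1})\big).
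\end{equation}
In particular, a random subset of a set $B$ that contains each element with probability $p$ has expected value at least $p\,g(B)$.

\subsection{Locally submodular models}

Fix a seed set $S$ and a set $X\subseteq V$. We generate a diffusion from $S$ together with a forest, rooted at the seeds, in which each activated node has a parent. An active node is {\em good} if its path to the root, endpoints included, avoids $X$.

List the active nodes as $u_1,u_2,\dots$ in order of activation step, with ties broken by label, and let $d_i$ be the step of $u_i$. Each inactive node $v$ holds an interval, initially $[0,1]$. We process in turn the nodes $u_i$ with $d_i<\tau$. When $u_i$ is processed, every inactive $v$ cuts a piece of length $f_v(A_i)-f_v(A_{i-1})$ from its interval. It cuts from the left end if $u_i$ is good and from the right end otherwise. If $\theta_v$ lies in the piece, then $v$ is activated at step $d_i+1$ with parent $u_i$.

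Given the history before $u_i$ is processed, the thresholds of the inactive nodes are independent and uniform in intervals of lengths $1-f_v(A_{i-1})$. The side from which a piece is cut thus has no effect on the transition probabilities. Hence the law of the forest does not depend on $X$. For $X=\emptyset$ the process is the ordinary diffusion from $S$.

Let $R_X^t$ be the ordinary diffusion with the same thresholds and seeds $S\setminus X$, in which the nodes of $X$ are disabled. We claim that a good node $v$ activated at step $t$ lies in $R_X^t$. This is clear for $t=0$. For $t>0$, let $u_j$ be the parent of $v$ and let $B$ be the set of good nodes in $A_j$. By induction, $B\subseteq R_X^{t-1}$. Since $u_j$ is good, $\theta_v$ lies in a piece cut from the left. By \eqref{inc:eq},
\[
\theta_v\le\sum_{i:\,u_i\in B}\big(f_v(A_i)-f_v(A_{i-1})\big)\le f_v(B).
\]
As $v\notin X$, the claim follows. With $h_i:=H(A_i)-H(A_{i-1})$, a second use of \eqref{inc:eq} gives
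\[
H(R_X^\tau)\ge\sum_{i:\,u_i\text{ good}}h_i .
\]

Now let $X$ be random and independent of the thresholds. The forest is then independent of $X$. If $S\setminus X$ is a uniform $k$-subset of $S$ and $X\subseteq S$, then given the forest each active node is good with probability $k/|S|$. Since $\E[\sum_ih_i]=\I(S)$ and disabling nodes only decreases utility, $\I$ is proportional. If instead $X$ contains each non-seed independently with probability $\eta$, then $u_i$ is good with probability $(1-\eta)^{d_i}\ge1-\eta d_i$. Therefore
\[
\I_{1-\eta}(S)\ge\I(S)-\eta\,\E\Big[\sum_id_ih_i\Big]=(1-\eta\overline D(S))\,\I(S).
\]
This proves Theorem~\ref{local:thm}. \qed

\subsection{Strongly submodular models}

The diffusion is a Markov chain on pairs $(T,B)$ of previously active and newly active nodes, started at $(\emptyset,S)$. It moves to $(T\cup B,B')$, where each $v\notin T\cup B$ joins $B'$ independently with probability $1-q_v$, for $q_v=(1-f_v(T\cup B))/(1-f_v(T))$. Let $U_t(T,B)$ be the expected utility after $t$ further steps. It equals $H(T)$ plus the $t$-step influence of $B$ in the reduced model with respect to $T$. So it is nonnegative and submodular in $B$.

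Consider the {\em slowed} chain in which $v$ joins $B'$ with probability $(1-\eta)(1-q_v)$. Its step is an ordinary step, followed by keeping each new node with probability $1-\eta$. By \eqref{inc:eq}, a slowed step satisfies $\E[U_{t-1}(T\cup B,B')]\ge(1-\eta)U_t(T,B)$. After $\tau$ steps, the slowed chain thus has expected utility at least $(1-\eta)^\tau\I(S)$.

Let $\tilde R^t$ be the active sets of the slowed chain, and let $q_{v,i}$ be the value of $q_v$ in step $i$. We realize the chain by activating $v$ at the first step $t$ with $\theta_v\le1-\pi_{v,t}$, where
\[
\pi_{v,t}:=\prod_{i\le t}\big(\eta+(1-\eta)q_{v,i}\big).
\]
Put $f=f_v(\tilde R^{t-1})$, so that $\prod_{i\le t}q_{v,i}=1-f$. Expanding the product gives
\[
\pi_{v,t}\ge\eta^t+(1-\eta^t)(1-f)\ge1-(1-\eta^\tau)f .
\]
The weighted AM--GM inequality gives
\[
\pi_{v,t}\ge(1-f)^{1-\eta}\ge(1-f)(1+\eta f)\ge1-(1-\gamma\eta)f .
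\]
Hence $v$ is activated at step $t$ only if $\theta_v\le(1-\rho)f_v(\tilde R^{t-1})$. By induction on $t$, $\tilde R^t$ is contained in the threshold diffusion with activation probabilities $(1-\rho)f_v$, whose influence is $\I_{1-\rho}(S)$. This proves Theorem~\ref{strong:thm}. \qed

\section{Lower bound constructions: Proof of Theorem~\ref{lower:thm}}\label{lower:app}

Let $q=\lfloor n/(20s^2)\rfloor$. For large $C$ we have $q\ge2^{80}$ and $\log q=\Omega(\log n)$. Both constructions contain the nodes $U=[s]\times[q]$, which are active only when seeded. Unused nodes are also active only when seeded.

Identify a word of $[q]^s$ with an $s$-subset of $U$. At most a $2^sq^{-s/10}$ fraction of the words agree with a given word in more than $s/10$ positions. A greedy choice therefore gives a family $\mathcal C$ of at least $q^{s/20}$ words with pairwise intersections at most $s/10$. The model depends on a hidden uniform $T^*\in\mathcal C$.

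In both constructions a simulation consists of independent bits. Some number $g$ of them, determined by $T^*$, have mean $\frac12+\xi$, and the others are fair. Its relative entropy from fair bits is at most $4g\xi^2$. By Fano's inequality, recovering $T^*$ with probability $1/2$ from $L$ simulations requires $4Lg\xi^2\ge\frac12\ln|\mathcal C|-\ln2$, that is,
\begin{equation}\label{fano:eq}
L=\Omega\big(s\log n/(g\xi^2)\big).
\end{equation}

\subsection{IC models}

Give each $u\in U$ an edge to a private leaf. The edge is live with probability $\frac12+\xi$ if $u\in T^*$ and $\frac12$ otherwise, where $\xi=5\epsilon$. Then $\OPT=s(\frac32+\xi)\le2s$. A feasible set with at most $0.55s$ nodes of $T^*$ loses at least $0.45s\xi>\epsilon\OPT$. A feasible set with more than $0.55s$ nodes of $T^*$ determines $T^*$. Apply \eqref{fano:eq} with $g=s$.

\subsection{Resilient models}

\paragraph{The model.}
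Each $u\in U$ has a private set $N_u$ of $\kappa$ {\em coin} nodes, and $N_T:=\bigcup_{u\in T}N_u$. A coin node has activation function $\one[A\ne\emptyset]$ if its coin shows heads, and the zero function otherwise. Heads has probability $\frac12+\xi$ in $N_{T^*}$ and $\frac12$ elsewhere, where $\xi=2000\epsilon/\kappa$. Note that $\kappa\xi\le\frac12$. For each $j\in[3s]$ there is also a {\em block} of $6s$ nodes with the deterministic activation function $\one[|A|\ge j]$. We use $qs(\kappa+1)+18s^2\le n$ nodes.

Let $k(A)$ be the largest $j$ such that $A$ contains at least $3s$ nodes of block $j$, or $0$ if there is none. After one step from $S$ we have $k(R^1)=\min\{|S|,3s\}$. Let
\[
\Psi(k)=1-\Big(1-\frac k{3s}\Big)^2,\qquad\psi(y)=\big((1-2y)_+\big)^2,\qquad\sigma(x)=\frac1{1+e^{-x}},
\]
and define a utility, which does not depend on $T^*$, by
\[
H(A)=\Psi(k(A))+\frac1{100}\max_{T\in\mathcal C}\ \psi\Big(\frac{k(A)+s-2|A\cap T|}s\Big)\ \sigma\Big(\frac{|A\cap N_T|-\kappa s/2}s\Big).
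\]
Clearly $H(\emptyset)=0$, and $H$ is nondecreasing in each $|A\cap T|$ and $|A\cap N_T|$. Increasing $k$ by one changes the second term only if $k<3s/2$. In that case the second term drops by at most $12/(100s)$, while $\Psi$ grows by at least $1/(3s)$. So $H$ is monotone.

Distinct words satisfy $|T\triangle T'|\ge1.8s$, so $\psi(|S\triangle T|/s)$ is nonzero for at most one $T$. Hence
\[
\I(S)=\Psi(\min\{|S|,3s\})+\frac1{100}\sum_{T\in\mathcal C}\psi(|S\triangle T|/s)\,w_T(S),
\]
where $w_T(S)=\E[\sigma((y-\kappa s/2)/s)]$ and $y$ counts the nodes of $N_T$ that are in $S$ or show heads. In particular $5/9\le\OPT<1$.

\paragraph{Submodularity.}
Consider $S$, $S+u$, $S+v$, and $S+u+v$. Since $s\ge4$, at most one word $T$ contributes on these four sets. If none does, the second difference of $\I$ is nonpositive because $\Psi(\min\{\cdot,3s\})$ is concave. Otherwise $|S|<3s/2$, and the second difference of the first term is $-2/(9s^2)$. Both factors $\psi(|S\triangle T|/s)$ and $w_T(S)$ lie in $[0,1]$. In absolute value, their first differences are at most $4/s$ and $1/(4s)$, and their second differences are at most $8/s^2$ and $1/s^2$. The second difference of their product is thus at most $11/s^2$. As $11/100<2/9$, the function $\I$ is submodular.

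\paragraph{Resilience.}
Let $1\le|S|\le s$ and disable each non-seed with probability $\eta$. By Markov's inequality, block $|S|$ loses more than half of its nodes with probability at most $2\eta$, independently of the coins. Otherwise $k$ is unchanged, and each disabled coin node of the one relevant word costs at most $1/(400s)$. The expected loss is at most $2\eta\,\OPT+\eta\kappa/400\le\kappa\eta\,\OPT$.

\paragraph{A good seed set reveals $T^*$.}
View $w_{T^*}(T^*)$ as a function of the heads probability $p\in[\frac12,\frac12+\xi]$. By symmetry it equals $\frac12$ at $p=\frac12$. Its derivative is $\kappa s\,\E[\sigma(x+1/s)-\sigma(x)]$, where $x=(\mathrm{Bin}(\kappa s-1,p)-\kappa s/2)/s$. The variable $x$ has mean in $[-\frac14,\frac12]$ and variance at most $\kappa/(4s)\le\frac14$. With probability at least $3/4$, both $x$ and $x+1/s$ therefore lie in $[-2,2]$, where $\sigma'\ge1/10$. So the derivative is at least $3\kappa/40$, and
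\[
\I(T^*)\ge\Psi(s)+\frac1{100}\Big(\frac12+\frac{3\kappa\xi}{40}\Big).
\]
Now let $|S|\le s$ and $|S\triangle T^*|\ge s/2$. If some word $T$ contributes to $\I(S)$, then $T\ne T^*$ and $d:=|S\triangle T|/s<\frac12$. The set $N_T$ contains at most $ds$ seeds and at most $\kappa s/10$ biased coins. Since $\sigma'\le\frac14$, we get $w_T(S)\le\frac12+\frac d4+\frac{\kappa\xi}{40}$. Also $\psi(d)(\frac12+\frac d4)\le\frac12$. Whether or not a word contributes,
\[
\I(S)\le\Psi(s)+\frac1{100}\Big(\frac12+\frac{\kappa\xi}{40}\Big)\le\I(T^*)-\epsilon<(1-\epsilon)\OPT .
\]
Every $(1-\epsilon)$-approximate maximizer $S$ thus has $|S\triangle T^*|<s/2$, which determines $T^*$. Applying \eqref{fano:eq} with $g=\kappa s$ gives $L=\Omega(\kappa\epsilon^{-2}\log n)$. \qed

\end{document}
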